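# Auctioning Private Data under Hidden Privacy Requirements and a Hard Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A private data query buys records from their owners and releases a statistic that respects each owner's privacy requirement. For single-minded owners, Zhang, Beltran and Liu found the auction that maximises expected purchased privacy when requirements are announced honestly, valuations are i.i.d. and regular, and the budget holds in expectation. We remove these three restrictions. We first solve the problem exactly when each owner hides both her valuation and her requirement, and the two may be correlated. We then propose RentSharingQuery (RSQ), a Bayesian incentive compatible mechanism that never exceeds the budget and never pays an owner less than her cost. As a market is replicated to $n$ owners, its relative loss against the expected-budget optimum is $e^{-\Omega(n)}$, where posted prices guarantee $O(n^{-1/2})$. When valuations are independent of requirements, we prove that its exponent is the best possible for all but countably many scarce budgets. Dominant-strategy mechanisms lose $\Omega(1/n)$ even for uniform valuations.

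## 1 Introduction

Data marketplaces allow individuals to charge for the use of their personal records. Consider a broker who wants a count or a median over such records. She must protect the owners' privacy, find out what they need to be paid, and obtain an accurate answer with limited funds.

Ghosh and Roth (2011) modelled this task as an auction for privacy. Zhang, Beltran and Liu (2020) proposed a model with *single-minded* owners. Owner $i$ suffers a fixed cost $\theta_i$ when her record is used, and refuses any use that is not $\varepsilon_i$-differentially private. Their main theorem states that a threshold mechanism, SingleMindedQuery (SMQ), maximises the expected purchased privacy among Bayesian incentive compatible, individually rational and budget feasible mechanisms.

That theorem has three limitations. First, the owners must announce their requirements honestly. Its authors leave hidden requirements as future work. Second, the valuations must be i.i.d. and regular; the proof uses that the virtual cost $\theta+F(\theta)/f(\theta)$ increases. Third, the budget holds only on average, and SMQ may overspend about half of the time. The standard repair, which they invoke, can leave an owner with less than her cost, or even with a bill.

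**Contribution.** We address all three limitations, keeping the objective and the Bayesian notion of truthfulness. We assume that the owners are independent and that a bounded valuation has no atoms given the requirement.

1. We find an exactly optimal expected-budget mechanism when both $\theta_i$ and $\varepsilon_i$ are hidden (Theorem 1). The theorem of Zhang et al. is a special case.
2. We propose *RentSharingQuery* (RSQ), which meets the budget and participation constraints in every outcome. Its loss against the optimum of Theorem 1 is exponentially small in large markets (Theorems 2 and 3).
3. We prove a converse with the same exponent when valuations are independent of requirements, as they are in the original model (Theorem 4). This holds for every scarce budget under regularity, and for all but countably many without it.
4. We show that dominant-strategy mechanisms cannot achieve an exponentially small loss (Proposition 1).

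Items 2 and 3 are the main results. For example, take $n$ owners with uniform valuations on $[0,1]$, unit requirements and budget $n/4$. Posting the SMQ price until the money runs out loses $\Theta(\sqrt n)$ expected records. RSQ loses $(\tfrac12\cosh 1)^{n+o(n)}$, where $\tfrac12\cosh1\approx0.772$, and no mechanism has a smaller base.

**Related work.** Data acquisition with costs that grow with the privacy loss is studied by Ghosh and Roth (2011) and Fallah et al. (2022), among others. With single-minded owners and known requirements, the problem is Bayesian knapsack procurement. Ensthaler and Giebe (2014) solve its expected-budget version for regular priors, and Balkanski and Hartline (2016) cover irregular priors.

Hidden requirements can be misreported in one direction only, like the deadlines in the FedEx problem of Fiat et al. (2016). The recursion in Lemma 2 adapts their method to procurement.

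The closest result for a hard budget is also due to Balkanski and Hartline. Their sequential posted prices obtain a $1-O(k^{-1/2})$ fraction of the expected-budget optimum when the budget is at least $k$ times every price. Eden et al. (2026) repair a step of that analysis and extend it to other objectives. This guarantee is uniform over priors, whereas ours depends on the owners' information rent. For multi-parameter sellers, Bhawalkar et al. (2024) obtain a $0.319$ fraction with a Bayesian incentive compatible mechanism. We borrow from them, and from Alaei (2014), the idea of scaling all interim quantities by exactly the same factor. Jarman and Meisner (2017) study optimal deterministic dominant-strategy mechanisms under a hard budget.

Charging the fluctuation of one agent's payment to the other agents goes back to d'Aspremont and Gérard-Varet (1979); see also Esö and Futó (1999) and Börgers and Norman (2009). These constructions do not preserve ex post participation. Bojko et al. (2024) study how participation constraints affect the least possible variance of revenue. RSQ divides each fluctuation in proportion to the other owners' *realised rents*. This respects ex post participation almost whenever the owners' costs fit within the budget.

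## 2 Preliminaries

**PDP queries.** A randomised function of a dataset is $\vec\varepsilon$-personalised differentially private (PDP) if changing entry $i$ multiplies the probability of any event by at most $e^{\varepsilon_i}$. As in SMQ, the purchased entries are passed to the $P\mathcal E$ mechanism of Jorgensen et al. (2015), which provides this guarantee at the reported requirements. Procurement never reads the data, so it is the only step we need to design.

**Procurement mechanism.** There are owners $s_1,\dots,s_n$ and a budget $B>0$. We scale money so that valuations lie in $\Theta=[\underline\theta,1]$, where $0\le\underline\theta<1$. The requirement of $s_i$ lies in a compact set $E_i\subset[0,\infty)$. A known requirement corresponds to $|E_i|=1$.

**(A1)** The private types $(\theta_i,\varepsilon_i)\in\Theta\times E_i$ are independent across owners and have known priors. The priors may differ, and $\theta_i$ may depend on $\varepsilon_i$.

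**(A2)** Conditionally on $\varepsilon_i$, the valuation $\theta_i$ has no atoms.

**(A3)** Using the entry of $s_i$ at privacy level $\xi$ costs her $\theta_i$ if $\xi\le\varepsilon_i$, and $\infty$ otherwise.

**(A4)** Data entries are verifiable and independent of the types.

Each owner reports a pair $(\psi_i,\xi_i)\in\Theta\times E_i$. A mechanism, possibly randomised, returns allocations $q_i\in\{0,1\}$ and integrable payments $p_i$. Let $Q_i(t)$ and $P_i(t)$ be their expectations when $s_i$ reports $t$ and the others are truthful. Her *rent* is $U_i(\theta,\varepsilon)=P_i(\theta,\varepsilon)-\theta Q_i(\theta,\varepsilon)$. Inside expectations, omitted arguments are the true type.

**Incentive compatibility (IC).** By (A3), reporting $\xi>\varepsilon$ is infinitely costly unless the report is never selected. Thus IC means
$$U_i(\theta,\varepsilon)\ge P_i(\psi,\xi)-\theta Q_i(\psi,\xi)\quad\text{whenever }\xi\le\varepsilon\text{ or }Q_i(\psi,\xi)=0.\tag{1}$$

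**Individual rationality (IR).** We require $U_i\ge0$. The mechanism is *ex post IR* if $p_i\ge\psi_iq_i$ for all reports and all coin outcomes.

**Budget feasibility (BF).** The *spending* $\sum_i\mathbb EP_i$ is at most $B$. The mechanism is *ex post BF* if $\sum_ip_i\le B$ for all reports and all coin outcomes.

The objective of Zhang et al. is the purchased privacy expectation
$$W=\sum_i\mathbb E[\varepsilon_iQ_i].$$
Let $\mathrm{OPT}$ be its supremum under IC, IR and BF. Let $\mathrm{OPT}^{\rm post}\le\mathrm{OPT}$ be its supremum under IC, ex post IR and ex post BF. The budget is *scarce* if $\mathrm{OPT}<\sum_i\mathbb E\varepsilon_i$.

We use the envelope argument of Myerson (1981) in the following form. By (1), $U_i(\cdot,\varepsilon)$ is convex, non-increasing and 1-Lipschitz, with subgradient $-Q_i(\cdot,\varepsilon)$. Hence there is a unique probability measure $\nu_{i,\varepsilon}$ on $\Theta$ such that
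$$U_i(\theta,\varepsilon)=U_i(1,\varepsilon)+\int(\tau-\theta)^+\,d\nu_{i,\varepsilon}(\tau),\qquad Q_i(\theta,\varepsilon)=\nu_{i,\varepsilon}((\theta,1]).\tag{2}$$
The second identity holds for all but countably many $\theta$, and so almost surely by (A2). Also by (1), $U_i$ is non-decreasing in $\varepsilon$.

## 3 Data owners with hidden requirements

We drop the index $i$ when discussing a single owner.

**Definition 1.** A *threshold scheme* is a family $(\nu_\varepsilon)_{\varepsilon\in E}$ of distributions on $\Theta$ whose rent function $u(\theta,\varepsilon)=\int(\tau-\theta)^+d\nu_\varepsilon(\tau)$ is non-decreasing in $\varepsilon$. On report $(\psi,\xi)$, it draws $\tau\sim\nu_\xi$. If $\psi<\tau$, it selects the owner and pays $\tau$; otherwise it pays nothing. A *threshold mechanism* runs one scheme for each owner.

A threshold mechanism is ex post IR. It is IC because a report with $\xi\le\varepsilon$ yields at most $u(\theta,\xi)\le u(\theta,\varepsilon)$, and a report that is never selected yields nothing. Moreover $0\le U\le1$, and $U=0$ exactly when $Q=0$.

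For $\lambda\ge0$, let $\Gamma(\lambda)$ be the supremum of $\mathbb E[\varepsilon Q-\lambda P]$ over threshold schemes.

**Lemma 1.** *In every IC and IR mechanism, each owner satisfies $\mathbb E[\varepsilon Q-\lambda P]\le\Gamma(\lambda)$.*

*Proof.* Let $z(\varepsilon)$ be the point of $\Theta$ nearest to $\varepsilon/\lambda$, with $z=1$ if $\lambda=0$. Put
$$\pi_\varepsilon(x)=\min_{s\in\Theta}\big(U(s,\varepsilon)+sx\big),\qquad u(\theta,\varepsilon)=\max_{0\le x\le1}\big(\min\{\pi_\varepsilon(x),z(\varepsilon)x\}-\theta x\big).$$
The function $u$ is convex, non-increasing and 1-Lipschitz in $\theta$, and non-decreasing in $\varepsilon$. Taking $x=0$ gives $u\ge0$. The two terms of the minimum give $u\le U$ and $u\le(z-\theta)^+$. In particular $u(1,\varepsilon)=0$. So $u$ is the rent function of a threshold scheme, whose allocation is $\tilde Q=-\partial u/\partial\theta$ almost surely.

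Since $\varepsilon Q-\lambda P=(\varepsilon-\lambda\theta)Q-\lambda U$, it suffices to show that almost surely
$$(\varepsilon-\lambda\theta)\tilde Q-\lambda u\ \ge\ (\varepsilon-\lambda\theta)Q-\lambda U.$$
If $\theta>z$, then $\varepsilon<\lambda\theta$. The left side is zero and the right side is non-positive.

If $\theta<z$, then $\varepsilon\ge\lambda\theta$. By (1), $\pi_\varepsilon(x)-\theta x$ attains its maximum $U(\theta,\varepsilon)$ at $x=Q(\theta,\varepsilon)$. Also, $(z-\theta)x$ increases with $x$. The maximum defining $u$ is therefore attained at some $x\ge Q$, so $\tilde Q\ge Q$ wherever $u$ is differentiable. Together with $u\le U$, this gives the inequality. ∎

Suppose now that $E=\{\ell_1<\dots<\ell_J\}$. Put $g_j(\tau)=(\ell_j-\lambda\tau)\Pr(\varepsilon=\ell_j,\ \theta<\tau)$, which is continuous by (A2). Set $V_{J+1}=0$ and
$$V_j(\tau)=\max\big\{\mathbb E[(g_j+V_{j+1})(Y)]:\ Y\text{ is }\Theta\text{-valued},\ \mathbb EY\ge\tau\big\}.\tag{3}$$
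This is the least concave non-increasing majorant of $g_j+V_{j+1}$. It is continuous, and the maximum is attained by a $Y$ with at most two values. Define the *price chain* by starting at $\tau_0=\underline\theta$ and drawing $\tau_j$ from such a maximiser at $\tau=\tau_{j-1}$.

**Lemma 2.** *Offering $\tau_j$ at level $\ell_j$ is a threshold scheme that attains $\Gamma(\lambda)=V_1(\underline\theta)$.*

*Proof.* Take any scheme, with distributions $\nu_1,\dots,\nu_J$, and let $\nu_0$ be the point mass at $\underline\theta$. The function $-V_j$ is continuous, convex and non-decreasing. Up to a constant, it is a uniform limit of non-negative combinations of the functions $(\tau-\theta)^+$ with $\theta\in\Theta$. Definition 1 therefore gives
$$\int V_j\,d\nu_{j-1}\ge\int V_j\,d\nu_j\ge\int(g_j+V_{j+1})\,d\nu_j.$$
Summing yields $V_1(\underline\theta)\ge\sum_j\int g_j\,d\nu_j=\mathbb E[\varepsilon Q-\lambda P]$. For the price chain, the two ends of each displayed inequality are equal. The chain is a submartingale, so its rent function is non-decreasing in $j$ by Jensen's inequality. ∎

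**Theorem 1.** *Under (A1)–(A4), a threshold mechanism attains*
$$\mathrm{OPT}=\min_{\lambda\ge0}\Big(\lambda B+\sum_i\Gamma_i(\lambda)\Big).$$
*Fix a minimiser $\lambda$. A threshold mechanism is optimal if and only if its schemes attain the values $\Gamma_i(\lambda)$ and it spends at most $B$, with equality if $\lambda>0$. If every $E_i$ is finite, an optimal mechanism is obtained by mixing two limits of the price chains as their multiplier tends to $\lambda$.*

The proof is in Appendix A. A scarce budget forces $\lambda>0$. With known requirements and strictly increasing virtual costs, we have $J=1$ and $g_1$ has a unique maximiser. That maximiser is the SMQ threshold, which recovers the theorem of Zhang et al.

## 4 RentSharingQuery (RSQ)

Fix an optimal threshold mechanism. In this section, $Q_i$, $P_i$ and $U_i$ denote its interim functions. RSQ reimburses the reported costs of the selected owners, and then uses the remaining money to pay the rents in expectation.

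Let $X_i$ consist of the report of $s_i$ and independent coins that the broker tosses for her. Conditional expectations are defined pointwise, by integrating the remaining variables under truthful reporting. We write $\mathbb E[\,\cdot\mid t]$ when the report of $s_i$ is fixed to $t$.

**Definition 2.** A rule $a(X_1,\dots,X_n)\in\{0,1\}^n$ is a *stable selection* if the following hold.

- **(S1)** $\mathbb E[a_i\mid t]=Q_i(t)$ for every $i$ and $t$.
- **(S2)** $a_i\le\hat a_i$ for a function $\hat a_i$ of $X_i$ alone with $\mathbb E[\hat a_i\mid t]\le2Q_i(t)$.
- **(S3)** Changing one $X_j$ changes the total cost $C=\sum_i\psi_ia_i$ by at most 4.

The independent selection made by the threshold mechanism itself is stable.

Fix an integer $L\ge1$ with $B\ge5L+20$. On report $t$, the *claim* $r_i\in[0,1]$ is obtained by rounding $U_i(t)$ at random to an adjacent multiple of $1/L$, preserving its mean. It is a function of $X_i$. Put
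$$R=\sum_ir_i,\qquad R_{-j}=R-r_j,\qquad N=|\{i:r_i>0\}|,\qquad T=C+R.$$
Then $\mathbb ET=\sum_i\mathbb EP_i\le B$. The fluctuation due to $s_j$ is
$$D_j=\mathbb E[T\mid X_1,\dots,X_j]-\mathbb E[T\mid X_1,\dots,X_{j-1}].$$
We have $\sum_jD_j=T-\mathbb ET$, and $|D_j|\le5$ by (S3). Integrating $D_j$ over $X_j$, with all other variables fixed, gives zero.

Set $M_i=0$ if $r_i=0$. Otherwise, the claim is settled at the rate
$$M_i=1+\frac{B-\mathbb ET}{R}-\sum_{j\ne i}\frac{D_j}{R_{-j}}.\tag{4}$$
Every denominator is at least $r_i\ge1/L$. Define the event $G=\{N\ge2,\ C\le B-5L-15\}$.

**Lemma 3.** *Whenever $r_i>0$, we have $\mathbb E[M_i\mid X_i]\ge1$ and $M_i\le2LB$. On $G$, every $M_i$ is non-negative and $\sum_ir_iM_i=B-C$.*

*Proof.* The denominator $R_{-j}$ does not depend on $X_j$. Integrating $X_j$ first shows that each term of the sum in (4) has mean zero given $X_i$. This proves the first statement.

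If $N\ge2$, every $R_{-j}$ is positive, and
$$\sum_ir_iM_i=R+B-\mathbb ET-\sum_jD_j\sum_{i\ne j}\frac{r_i}{R_{-j}}=R+B-T=B-C.$$

Now let $r_i>0$. Multiply (4) by $R$ and use $R/R_{-j}=1+r_j/R_{-j}$ to obtain
$$RM_i=B-C+D_i-\sum_{j\ne i}D_j\frac{r_j}{R_{-j}}.$$
The ratios $r_j/R_{-j}$ with $r_j\le R/2$ sum to at most 2. There is at most one other $j\ne i$, and its ratio is at most $1/r_i\le L$. Hence
$$|RM_i-(B-C)|\le5L+15.$$
So $M_i\ge0$ on $G$. In every outcome $RM_i\le2B$, and so $M_i\le2LB$. ∎

Outside $G$, the broker cancels the auction. Cancellation affects different reports differently, so we equalise its effect. Put
$$\beta=\Pr(C>B-5L-19)+\Pr(N\le2),\qquad\delta=\min\{1,2LB\beta\},\tag{5}$$
$$A_i(t)=\mathbb E[a_i\mathbf 1_G\mid t],\qquad Y_i(t)=\mathbb E[r_iM_i\mathbf 1_G\mid t].$$
We use the convention $0/0=0$.

> **Algorithm 1: the procurement step of RSQ**
>
> 1. Collect the reports $t_i=(\psi_i,\xi_i)$. Compute the stable selection and the claims.
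> 2. If $G$ fails, select nobody, pay nothing and stop.
> 3. If $a_i=1$, set $q_i=1$ with probability $(1-\delta)Q_i(t_i)/A_i(t_i)$. In all other cases set $q_i=0$.
> 4. Pay each owner $p_i=\psi_iq_i+\dfrac{(1-\delta)U_i(t_i)}{Y_i(t_i)}\,r_iM_i$.

**Lemma 4.** *RSQ is well defined, IC, ex post IR and ex post BF. Its interim functions are $(1-\delta)Q_i$ and $(1-\delta)P_i$. In particular, it obtains $W=(1-\delta)\mathrm{OPT}$.*

*Proof.* Resampling $X_i$ changes $C$ by at most 4 and $N$ by at most 1. Hence $\Pr(G^c\mid X_i)\le\beta$ for every value of $X_i$. By (S1), (S2) and Lemma 3,
$$A_i(t)\ge(1-2\beta)Q_i(t),\qquad Y_i(t)\ge(1-2LB\beta)U_i(t).$$
Both quantities are also non-negative. So the ratios in steps 3 and 4 lie in $[0,1]$.

On $G$, Lemma 3 gives $p_i\ge\psi_iq_i$ and $\sum_ip_i\le C+\sum_ir_iM_i=B$. Outside $G$ both constraints are trivial.

For every report $t$, the definitions of $A_i$ and $Y_i$ give
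$$\mathbb E[q_i\mid t]=(1-\delta)Q_i(t),\qquad\mathbb E[p_i-\psi_iq_i\mid t]=(1-\delta)U_i(t).$$
Multiplying $Q_i$ and $P_i$ by the same non-negative constant preserves (1). ∎

**Theorem 2.** *Let $\rho=\sum_i\mathbb EU_i$ be the total expected rent of an optimal threshold mechanism. If $\rho\ge25$, then RSQ with $L=1$ and independent selection is IC, ex post IR and ex post BF, and obtains*
$$W\ge\Big(1-4B\exp\Big(-\frac{(\rho-24)^2}{2B}\Big)\Big)\mathrm{OPT}.$$

*Proof.* We have $B\ge\rho\ge25$, so Lemma 4 applies. The cost $C$ is a sum of independent variables in $[0,1]$, with mean and variance at most $B-\rho$. Bernstein's inequality gives
$$\Pr(C>B-24)\le\exp\Big(-\frac{(\rho-24)^2}{2(B-\rho)+\frac23(\rho-24)}\Big)\le\exp\Big(-\frac{(\rho-24)^2}{2B}\Big).$$
The count $N$ is a sum of independent Bernoulli variables with total mean $\rho$. So $\Pr(N\le2)\le\exp(-(\rho-2)^2/(2\rho))$, which is at most the same bound. Substitute in (5). ∎

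*Remark.* Suppose the budget is scarce and all conditional densities of the valuations are at most $\bar f$. A price accepted with probability $x$ leaves expected rent at least $x^2/(2\bar f)$. The expected number of acceptances is at least $B$, so $\rho\ge B^2/(2\bar fn)$ by Cauchy–Schwarz. For $B=\Theta(n)$, the relative loss is therefore $e^{-\Omega(n)}$, uniformly over such priors.

*Remark.* In Theorem 2, RSQ selects the same owners as the optimal threshold mechanism with probability at least $1-n\delta$. The probability of an accurate query answer, averaged over types, therefore changes by at most $n\delta$.

## 5 The optimal rate

Fix a market with $K$ owners, budget $b$ and $\mathrm{OPT}>0$. Its *$m$th replica* has $m$ independent copies of each owner and budget $B=mb$. By Theorem 1, $\mathrm{OPT}_m=m\,\mathrm{OPT}_1$, and replicating an optimal threshold mechanism keeps it optimal. We study the additive loss
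$$\Delta_m=\mathrm{OPT}_m-\mathrm{OPT}^{\rm post}_m.$$

For an optimal threshold mechanism of the base market, define
$$I_{\rm over}=\sup_{s\ge0}\Big(sb-\sum_{k=1}^K\ln\mathbb E\,e^{s\theta_k\mathbf 1\{Q_k=1\}}\Big),\qquad I_{\rm under}=-\sum_{k=1}^K\ln\Pr(Q_k=0),$$
and put $I=\min\{I_{\rm over},I_{\rm under}\}$. The first rate describes the event that the owners who should be selected with certainty cost more than the budget. The second describes the event that nobody should be selected, so that the budget is wasted.

Some owner is selected with positive probability and so has positive expected rent. This gives $I_{\rm under}>0$ and $\sum_k\mathbb E[\theta_kQ_k]<b$. The latter gives $I_{\rm over}>0$. Thus $I\in(0,\infty]$.

**Theorem 3.** *Under (A1)–(A4), RSQ with suitable parameters achieves*
$$\liminf_{m\to\infty}-\frac1m\ln\Delta_m\ge I.$$

The proof, in Appendix B, uses a stable selection that drops lottery winners when costs are high.

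For the converse, suppose that each $\theta_k$ is independent of $\varepsilon_k$. Let $F_k$ be its distribution function and $v_k$ the least point of its support. For $\lambda>0$, let $\tau_k^-(\varepsilon)$ and $\tau_k^+(\varepsilon)$ be the least and greatest maximisers on $[v_k,1]$ of
$$g_k(\tau,\varepsilon)=(\varepsilon-\lambda\tau)F_k(\tau).$$
They are also maximisers on $\Theta$, since $g_k=0$ for $\tau\le v_k$. Let $S^\pm(\lambda)=\sum_k\mathbb E[\tau_k^\pm F_k(\tau_k^\pm)]$ be the spending at these prices. Call a budget *critical* if it is an endpoint of a non-degenerate interval $[S^-(\lambda),S^+(\lambda)]$.

**Lemma 5.** *There are at most countably many critical budgets. There are none if each $F_k$ has a positive density and a strictly increasing virtual cost. If $b$ is scarce and not critical, some optimal threshold mechanism satisfies*
$$Q_k=1\iff\theta_k<\tau_k^-(\varepsilon_k),\qquad Q_k=0\iff\theta_k\ge\tau_k^+(\varepsilon_k),$$
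*where $\lambda>0$ is a minimiser in Theorem 1. Moreover, $\Gamma_k(\lambda)=\mathbb E\max_\tau g_k(\tau,\varepsilon_k)$.*

*Proof.* Let $\tau,\tau'$ be maximisers at the same level for multipliers $\lambda<\lambda'$. Adding their optimality inequalities gives $\tau'F_k(\tau')\le\tau F_k(\tau)$. So $S^+(\lambda')\le S^-(\lambda)$, and only countably many intervals are non-degenerate. Under the regularity hypothesis, $\partial g_k/\partial\tau=f_k\cdot(\varepsilon-\lambda(\tau+F_k/f_k))$, so the maximiser is unique.

Next fix $\lambda$, and let $\tau,\tau'\ge v_k$ be maximisers at levels $\varepsilon<\varepsilon'$. The same argument gives $F_k(\tau')\ge F_k(\tau)$. If $\tau'<\tau$, then $F_k(\tau')=F_k(\tau)>0$, and $\tau'$ would be strictly better than $\tau$ at level $\varepsilon$. Hence $\tau'\ge\tau$. So $\tau_k^-$ and $\tau_k^+$ define threshold schemes, and the formula for $\Gamma_k$ follows.

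By Theorem 1, an optimal threshold mechanism spends $b$ and almost surely offers maximisers of $g_k$. Thus $b\in[S^-(\lambda),S^+(\lambda)]$. As $b$ is not critical, $b=xS^-(\lambda)+(1-x)S^+(\lambda)$ for some $x\in(0,1)$. Offer $\tau_k^-$ with probability $x$, and $\tau_k^+$ otherwise. This mechanism is optimal by Theorem 1. ∎

**Theorem 4.** *Suppose that each valuation is independent of its owner's requirement, and that $b$ is scarce and not critical. Let $I$ be computed from the mechanism of Lemma 5. Then*
$$\lim_{m\to\infty}-\frac1m\ln\Delta_m=I.$$

The proof is in Appendix C. The converse never uses misreports of the requirement, so it holds even for a broker who observes every $\varepsilon_i$.

## 6 An example

Let all $n$ requirements equal 1, let the valuations be uniform on $[0,1]$, and let $B=n/4$. Then $\lambda=1$, the optimal price is $1/2$, and $\mathrm{OPT}=n/2$.

SMQ exceeds the budget with probability tending to $1/2$. Stopping it when the money runs out loses $(1+o(1))\sqrt{n/(8\pi)}$ expected records, by the central limit theorem.

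For Theorem 4 we have $I_{\rm under}=\ln2$ and
$$I_{\rm over}=\sup_{s\ge0}\Big(\frac s4-\ln\Big(\frac12+\frac{e^{s/2}-1}{s}\Big)\Big)=\ln\frac2{\cosh1},$$
because the expression is concave and its derivative vanishes at $s=4$. The least possible loss is therefore $(\frac12\cosh1)^{n+o(n)}$.

The use of Bayesian incentives is essential.

**Proposition 1.** *In this market, consider an ex post IR and ex post BF mechanism in which truthful reporting is a dominant strategy, in expectation over the coins. Then $\mathrm{OPT}-W\ge\frac1{32\pi}-o(1)$.*

The proof is in Appendix D.

## 7 Conclusion

The purchased privacy problem can be solved exactly when single-minded owners hide their requirements as well as their valuations. Enforcing the budget and participation constraints in every outcome then costs an exponentially small amount, and we identified the exponent when the two coordinates of a type are independent.

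Two questions remain. For correlated coordinates, or at critical budgets, we prove that the rate $I$ is achievable but not that it is optimal. Also, RSQ uses exact conditional expectations under the priors, and we make no claim about the time needed to compute them.

## Appendix A. Proof of Theorem 1

Let $\mathcal K\subset\mathbb R^2$ be the set of pairs (spending, $W$) achieved by threshold mechanisms. It contains the origin. It is convex because schemes can be mixed.

To see that it is compact, take a sequence of rent functions of one owner. They are uniformly bounded and monotone in $\varepsilon$. Helly's selection theorem and a diagonal argument give a subsequence that converges for every $\varepsilon$ and every rational $\theta$. By the Lipschitz bound, it converges everywhere, and the limit is again the rent function of a scheme. By convexity, the derivatives in $\theta$ converge wherever the limit is differentiable. By (A2), the allocations therefore converge almost surely. Dominated convergence now applies to the spending and to $W$.

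Let $W^*$ be the largest value in $\mathcal K$ with spending at most $B$. Since $B>0$, Slater's condition holds. So some $\lambda\ge0$ satisfies $W^*=\lambda B+\sum_i\Gamma_i(\lambda)$. On the other hand, Lemma 1 shows that every IC, IR and BF mechanism satisfies, for every $\lambda\ge0$,
$$W=\lambda\sum_i\mathbb EP_i+\sum_i\mathbb E[\varepsilon_iQ_i-\lambda P_i]\le\lambda B+\sum_i\Gamma_i(\lambda).$$
This proves $W^*=\mathrm{OPT}$ and the formula. The stated optimality conditions are the conditions for equality here.

Finally, suppose that the sets $E_i$ are finite. Fix a minimiser $\lambda$, and let $S^*\le B$ be the spending of an optimal threshold mechanism. Let $S'$ be the spending of the price chains for a multiplier $\lambda'$. By Lemma 2, we may add the two optimality inequalities to obtain $(\lambda'-\lambda)(S'-S^*)\le0$.

Take a subsequential limit of the chains as $\lambda'\downarrow\lambda$. Each $\Gamma_i$ is 1-Lipschitz, so the limit attains every $\Gamma_i(\lambda)$. It spends at most $B$, and so it is optimal if $\lambda=0$. If $\lambda>0$, a limit as $\lambda'\uparrow\lambda$ also attains every $\Gamma_i(\lambda)$ and spends at least $S^*=B$. A mixture of the two limits spends exactly $B$. ∎

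## Appendix B. Proof of Theorem 3

Fix $L$, and fix $\eta\in(0,\frac12]$ so small that $\sum_k\mathbb E[\theta_kQ_k]<(1-\eta)b$. Let $m$ be large and put $B'=B-5L-20$.

**The selection.** Call $s_i$ *firm* if her report has $Q_i>1-\eta$, and *flexible* otherwise. Draw $\hat a_i\in\{0,1\}$ with mean $Q_i$ if she is firm, and with mean $Q_i/(1-\eta)$ if she is flexible. Put $y_i=\psi_i\hat a_i$ and
$$H_i=\sum_{j\ne i,\ j\text{ firm}}y_j+\sum_{j<i,\ j\text{ flexible}}y_j,\qquad h_i=\Pr(H_i\le B').$$
By the choice of $\eta$ and the law of large numbers, $\Pr(\sum_jy_j\le B')\to1$. So every $h_i$ is at least $1-\eta$ for large $m$.

For a firm owner, set $a_i=\hat a_i$. For a flexible owner, set $a_i=1$ exactly when $\hat a_i=1$, $H_i\le B'$, and a fresh coin in $X_i$ with success probability $(1-\eta)/h_i$ succeeds.

**Stability.** Since $H_i$ does not depend on $X_i$, (S1) holds. Since $\eta\le\frac12$, (S2) holds.

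For (S3), change one $X_j$. The contribution of $s_j$ to $C$ changes by at most 1, and so does each $H_i$. For $i\ne j$, the value $a_i$ can therefore change only if $s_i$ is flexible and her original $H_i$ lies in $(B'-1,B'+1]$. List such owners as $i_1<\dots<i_d$. Then
$$y_{i_1}+\dots+y_{i_{d-1}}\le H_{i_d}-H_{i_1}<2,$$
and $y_{i_d}\le1$. So $C$ changes by at most 4.

**The loss.** If a flexible owner is selected, the last such owner $s_i$ satisfies $C\le H_i+y_i\le B'+1$. Hence $C>B-5L-19$ is possible only if the firm owners alone cost more than $B-5L-19$. For every $s\ge0$, Markov's inequality gives
$$\Pr(C>B-5L-19)\le e^{s(5L+19)}\Big(e^{-sb}\prod_k\mathbb E\,e^{s\theta_k\mathbf 1\{Q_k>1-\eta\}}\Big)^m.$$
If $N\le2$, at least $m-2$ copies of the base market have no positive claim. Hence
$$\Pr(N\le2)\le m^2\Big(\prod_k\Pr(U_k<1/L)\Big)^{m-2}.$$
By Lemma 4, RSQ loses at most $2Lm^2b\,\beta\,\mathrm{OPT}_1$. Its loss therefore decays at a rate of at least
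$$\min\Big\{sb-\sum_k\ln\mathbb E\,e^{s\theta_k\mathbf 1\{Q_k>1-\eta\}},\ -\sum_k\ln\Pr(U_k<1/L)\Big\}.$$
Let $\eta\downarrow0$ and $L\to\infty$, recalling that $U_k=0$ exactly when $Q_k=0$. Then take the supremum over $s$. The result is $I$. A diagonal choice of $\eta$ and $L$ gives a single sequence of mechanisms with rate at least $I$. ∎

## Appendix C. Proof of Theorem 4

By Theorem 3, it suffices to bound the loss from below. Take any IC, ex post IR and ex post BF mechanism in the $m$th replica. Here $Q_i,P_i,U_i$ denote its interim functions, and $\Delta=\mathrm{OPT}_m-W$.

**Decomposing the loss.** Put $\gamma_i(\tau,\varepsilon)=\max_{\tau'}g_i(\tau',\varepsilon)-g_i(\tau,\varepsilon)\ge0$. By (2) and the independence of $\theta_i$ and $\varepsilon_i$,
$$\mathbb E[\varepsilon_iQ_i-\lambda P_i\mid\varepsilon_i]=\int g_i(\tau,\varepsilon_i)\,d\nu_{i,\varepsilon_i}(\tau)-\lambda U_i(1,\varepsilon_i).$$
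Theorem 1 and Lemma 5 then give
$$\Delta=\lambda\,\mathbb E\Big[B-\sum_ip_i\Big]+\lambda\sum_i\mathbb E\,U_i(1,\varepsilon_i)+\sum_i\mathbb E\int\gamma_i(\tau,\varepsilon_i)\,d\nu_{i,\varepsilon_i}(\tau).\tag{6}$$
All three terms are non-negative. With $\tau$ ranging over $\Theta$, define
$$\alpha_i=\min_{\tau\le\theta_i}\gamma_i(\tau,\varepsilon_i),\qquad\omega_i=\min_{\tau\ge\theta_i}\gamma_i(\tau,\varepsilon_i).$$
By continuity of $\gamma_i$, almost surely $\alpha_i>0$ exactly when $\theta_i<\tau_i^-$, and $\omega_i>0$ exactly when $\theta_i>\tau_i^+$. By (2), the $i$th integral in (6) is almost surely at least $\alpha_i(1-Q_i)$, and also at least $\omega_iQ_i$.

**Underspending.** Fix $\eta>0$, and let $\mathcal U$ be the event that $\omega_i\ge\eta$ for all $i$. Constraint (1) for the type $(1,\varepsilon_i)$ gives $P_i\le U_i(1,\varepsilon_i)+Q_i$. Payments are non-negative and sum to at most $B$, so
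$$\begin{aligned}B\Pr(\mathcal U)&\le\mathbb E\Big[B-\sum_ip_i\Big]+\sum_i\mathbb E\big[P_i\mathbf 1\{\omega_i\ge\eta\}\big]\\&\le\mathbb E\Big[B-\sum_ip_i\Big]+\sum_i\mathbb E\,U_i(1,\varepsilon_i)+\frac1\eta\sum_i\mathbb E[\omega_iQ_i]\ \le\ \frac{\Delta}{\min\{\lambda,\eta\}}.\end{aligned}$$
The probability $\Pr(\mathcal U)=\prod_k\Pr(\omega_k\ge\eta)^m$ does not depend on the mechanism. Letting $m\to\infty$ and then $\eta\downarrow0$ gives $\limsup-\frac1m\ln\Delta_m\le I_{\rm under}$.

**Overspending.** The ex post constraints imply $\sum_i\theta_iq_i\le B$. So if the owners with $\alpha_i\ge\eta$ cost more than $B$ in total, one of them is not selected. By (6),
$$\Delta\ge\mathbb E\sum_i\alpha_i(1-q_i)\ge\eta\Pr\Big(\sum_i\theta_i\mathbf 1\{\alpha_i\ge\eta\}>mb\Big).\tag{7}$$
We estimate this probability by Cramér's change of measure. For one copy of the base market, put
$$Z=\sum_k\theta_k\mathbf 1\{\alpha_k>0\},\qquad Z_\eta=\sum_k\theta_k\mathbf 1\{\alpha_k\ge\eta\},\qquad\Lambda(s)=\ln\mathbb Ee^{sZ}.$$
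Then $Z_\eta\uparrow Z$ as $\eta\downarrow0$. Also $\mathbb EZ<b$ and $I_{\rm over}=\sup_{s\ge0}(sb-\Lambda(s))$.

We may assume $I_{\rm over}<\infty$. By (A1) and (A2), $\Pr(Z=b)=0$. If $Z<b$ almost surely, then $sb-\Lambda(s)\to\infty$, which is excluded. Hence $\Pr(Z>b)>0$. The strictly increasing function $\Lambda'$ therefore equals $b$ at some $s_0>0$, and $I_{\rm over}=s_0b-\Lambda(s_0)$.

Fix $s>s_0$ and $\zeta>0$. Tilt each copy by the density $e^{sZ-\Lambda(s)}$. The tilted mean of $Z$ is $\Lambda'(s)>b$, so we can fix $\eta>0$ for which the tilted mean of $Z_\eta$ also exceeds $b$.

With tilted probability tending to 1, the $m$ copies of $Z_\eta$ sum to more than $mb$, while those of $Z$ sum to at most $m(\Lambda'(s)+\zeta)$. Undoing the tilt, the probability in (7) is at least
$$(1-o(1))\exp\big(-m\,(s\Lambda'(s)+s\zeta-\Lambda(s))\big).$$
This bound does not depend on the mechanism. Letting $m\to\infty$, then $\zeta\downarrow0$ and $s\downarrow s_0$, gives $\limsup-\frac1m\ln\Delta_m\le I_{\rm over}$. ∎

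## Appendix D. Proof of Proposition 1

Let $\bar p_i$ be the payment of $s_i$ averaged over the coins only. Under dominant strategies, (2) applies for each fixed $\vec\theta_{-i}$. It yields a random price $\tau_i$, whose conditional law given $\vec\theta$ depends only on $\vec\theta_{-i}$, such that almost surely
$$\bar p_i\ge\mathbb E\big[\tau_i\mathbf 1\{\theta_i<\tau_i\}\mid\vec\theta\,\big].$$
The unconditional law of $\tau_i$ is the measure in (6), and $\gamma_i(\tau,1)=(\tau-\frac12)^2$. Hence $\Delta=\mathrm{OPT}-W\ge\sum_i\mathbb E(\tau_i-\frac12)^2$.

Let $T^*=\frac12\sum_i\mathbf 1\{\theta_i<\frac12\}$ be the total payment of SMQ. For a fixed price $\tau$,
$$\mathbb E\big(\tfrac12\mathbf 1\{\theta_i<\tfrac12\}-\tau\mathbf 1\{\theta_i<\tau\}\big)^+=(\tfrac14-\tau^2)^+\le|\tau-\tfrac12|.$$
Since $\sum_i\bar p_i\le B$, Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E(T^*-B)^+\le\sum_i\mathbb E\big(\tfrac12\mathbf 1\{\theta_i<\tfrac12\}-\bar p_i\big)^+\le\sum_i\mathbb E|\tau_i-\tfrac12|\le\sqrt{n\Delta}.$$
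The variable $T^*$ has mean $B$ and variance $n/16$. By the central limit theorem, the left side is $(1+o(1))\sqrt{n/(32\pi)}$. Therefore $\Delta\ge\frac1{32\pi}-o(1)$. ∎
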